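\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\QSZK}{\mathsf{QSZK}}
\newcommand{\sharpP}{\#\mathsf{P}}

\title{Estimating Spectral Functionals of Quantum States:\\ From Sample Complexity to Computational Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu, and Wang observed that $\tr(\rho^q)$ can be estimated efficiently from a preparation circuit for the same orders $q$ for which few copies of $\rho$ suffice, under standard complexity assumptions. We show that this agreement is a general property of functions of the spectrum.

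Let $F$ be any such function with a polynomial modulus of continuity in trace norm. If estimating $F$ needs $s$ copies, where $s$ exceeds a fixed polynomial, then an estimator for $F$ on circuits recovers the \emph{entire spectrum} of any state prepared on $\Omega(\log s)$ qubits. No concavity, additivity, or differentiability is assumed. The reduction is a polynomial-time Turing reduction with polynomial advice, and it asks for inverse-polynomial accuracy.

This leads to a trichotomy for all nonconstant functionals that are stable under relative perturbations of the eigenvalues and can be evaluated on explicit spectra.
\begin{itemize}
\item If $F$ is polynomially continuous in operator norm, estimating it is $\BQP$-complete.
\item If $F$ is polynomially continuous only in trace norm, a $\QSZK$ oracle estimates it, and it is at least as hard as the von Neumann entropy on $\Omega(\log s)$ qubits. For exponential $s$, it is equivalent to $\QSZK$ under the above reductions.
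\item Otherwise it is at least as hard as \#SAT on a number of variables logarithmic in the inverse modulus. In particular, the quantum R\'enyi entropy of every positive order other than one is $\sharpP$-hard to estimate. This answers a hardness question of Liu.
\end{itemize}
Under exponential-time hypotheses, a functional in this class can be estimated in polynomial time from a circuit if and only if it can be estimated from polynomially many copies.
\end{abstract}

\section{Introduction}

The difficulty of estimating a quantity $F(\rho)$ can be measured in two ways. One can count the copies of $\rho$ that are needed, or one can give the estimator a circuit that prepares $\rho$ and count its running time. For traces of powers the two measures behave alike. When $q>1$, the quantity $\tr(\rho^q)$ has dimension-independent sample complexity \cite{LW25,CLW26}, and the circuit problem is $\BQP$-complete \cite{LW25,Liu26}. For $0<q<1$ and for the von Neumann entropy, exponentially many copies are needed, and the circuit problem is hard for $\mathsf{NIQSZK}$ \cite{BST10,CLW26}. Chen, Liu, and Wang \cite{CLW26} point out this agreement.

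The known proofs do not explain it. A sample lower bound says nothing about an algorithm that reads the circuit, and each hardness proof rests on inequalities specific to its functional. Liu \cite{Liu26} asks how far this approach can go, and in particular whether hardness can be established for R\'enyi entropies of unrestricted rank.

In this paper we use the sample lower bound itself as the source of computational hardness. This allows us to classify spectral functionals all at once.

\subsection{Main Results}

A \emph{spectral functional} $F$ is a real function of the nonzero eigenvalues of a state. \emph{Estimating $F$} means computing $F(\rho_Q)$ to within $1/k$, given $k$ in unary and a circuit $Q$ that prepares a purification of $\rho_Q$. Let $s(n,\eps)$ be the number of copies needed to estimate $F$ to within $\eps$ on $n$-qubit states.

For $p\in\{1,\infty\}$, the \emph{resolution} $R_p(n,\eps)$ is the least positive integer $R$ such that
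\[
\|\lambda-\mu\|_p\le 1/R\quad\Longrightarrow\quad |F(\lambda)-F(\mu)|\le\eps
\]
for all sorted $n$-qubit spectra $\lambda,\mu$. Thus $R_1\le R_\infty$. A function of $(n,\eps)$ is \emph{polynomial} if it is at most $(n/\eps)^{O(1)}$. It is \emph{exponential} if it is at least $2^{n^{\Omega(1)}}$ for some $\eps=1/\poly(n)$ and all large $n$.

\paragraph{From samples to hardness.} The main theorem assumes only continuity in trace norm.

\begin{theorem}[Lifting; see Theorem~\ref{thm:lift}]\label{thm:main}
Let $F$ be a spectral functional with polynomial $R_1$. There is $c>0$ such that, whenever
\[
w+\log\frac{n}{\eps\eta}\le c\log s(n,\eps),
\]
an oracle for estimating $F$ determines the spectrum of $\rho_Q$ to $\ell_1$-error $\eta$, for every circuit $Q$ acting on $w$ qubits in total. The reduction is randomized and nonadaptive, runs in time $\poly(|Q|,n/\eps\eta)$, and uses $\poly(n/\eps)$ bits of advice.
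\end{theorem}

The order $\log s$ is the natural limit, since $F$ can be estimated by running the circuit $s$ times.

\paragraph{The classification.} We call $F$ \emph{tame} if it is insensitive to small relative errors and exponentially small absolute errors in the eigenvalues. We call it \emph{explicit} if it can be evaluated efficiently on a list of eigenvalues with multiplicities. Definition~\ref{def:tame} makes both notions precise. Every functional with polynomial $R_1$ is tame, and so is every R\'enyi entropy of positive order.

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $F$ be tame, explicit, and nonconstant. Exactly one of the following holds.
\begin{enumerate}
\item $R_\infty$ is polynomial. Then $s$ is polynomial, and estimating $F$ is $\BQP$-complete.
\item $R_1$ is polynomial and $R_\infty$ is not. Then $F$ can be estimated in polynomial time with a $\QSZK$ oracle. Conversely, estimating the von Neumann entropy for circuits on $\Omega(\log R_\infty(n,\eps))$ qubits reduces to estimating $F$.
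\item $R_1$ is not polynomial. Then \#SAT with $\Omega(\log R_1(n,\eps))$ variables reduces to estimating $F$.
\end{enumerate}
In cases 2 and 3, $s$ is not polynomial. Their hardness statements hold at every $(n,\eps)$ where the resolution exceeds a fixed polynomial. The reductions are Turing reductions, with time and advice polynomial in $n/\eps$ and the input size.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The extreme cases of Theorem~\ref{thm:tri}, under its reductions.}
\smallskip
\begin{tabular}{llll}
\toprule
Resolution & Copies & Circuit problem & Examples\\
\midrule
$R_\infty$ polynomial & polynomial & $\BQP$-complete & $\tr(\rho^q)$, $q>1$\\
$R_1$ polynomial, $R_\infty$ exponential & exponential & equivalent to $\QSZK$ & $S(\rho)$, $|\tr\rho^{1+it}|^2$\\
$R_1$ exponential & exponential & $\sharpP$-hard & R\'enyi, $q\ne1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:iff}
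Assume that there are constants $\delta>0$ and $k$ such that, for all large $w$, neither of the following has bounded-error quantum circuits of size $2^{\delta w}$:
\begin{itemize}
\item estimating $S(\rho_Q)$ to within $1$, where $Q$ has $w$ qubits and $w^k$ gates;
\item \#SAT for Boolean circuits with $w$ inputs and $w^k$ gates.
\end{itemize}
Then a tame explicit functional can be estimated from a circuit in quantum polynomial time if and only if its sample complexity is polynomial.
\end{corollary}

\paragraph{R\'enyi and Tsallis entropies.} Here the reduction needs no advice.

\begin{corollary}\label{cor:renyi}
For each fixed $q\in(0,\infty]\setminus\{1\}$, estimating the quantum R\'enyi entropy of order $q$ to constant additive error is $\sharpP$-hard under polynomial-time Turing reductions. The same holds for the Tsallis entropy with $0<q<1$.
\end{corollary}

The earlier results were $\BQP$-hardness for all positive orders \cite{Liu26} and $\mathsf{NIQSZK}$-hardness for the Tsallis entropy with $0<q<1$ \cite{CLW26}, both under Karp reductions.

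\subsection{Techniques}

\paragraph{Linearizing an arbitrary functional.} Large sample complexity gives two spectra that nearly agree on their large eigenvalues and are separated by $F$. Tiny eigenvalues behave like a divisible mass. We move this mass from one spectrum to the other, smooth $F$ by random perturbations, and average its gradient along the path. The result is a smooth nonconstant function $g$ that records the response of $F$ to extra mass at each eigenvalue scale.

An unknown state inserted with small weight then produces a response that is a trace functional of that state. The difficulty is that $F$ is only H\"older continuous, so the error from discretizing the unknown spectrum could exceed the response. We tensor the inserted state with a log-normal spectrum. This places it exponentially close to a fixed space of polynomial dimension, in which the smoothing can be done.

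\paragraph{Every nonconstant response is universal.} View a purification as a matrix, and form a Hermitian dilation $H$ of a hashed copy of it. We can prepare $\xi H-zI$ for real $\xi,z$. The response then gives $\tr\psi(\xi H-zI)$, where $\psi(t)=t^2g(-\ln t^2)$. This function is never a polynomial. We show that polynomially many of its shifts and dilations approximate a step function, which lets us count eigenvalues above any threshold.

\paragraph{Counting.} If a tame $F$ has large $R_1$, it detects a component of very small weight. We let that weight be a squared difference of two counts.

\subsection{Related Work}

Wang \cite{Wan26} proves sample lower bounds for a broad class of trace functionals, and sample-to-query lifting \cite{WZ25} turns such bounds into query bounds. Those results treat the circuit as a black box. The principle that few samples reveal only the large probabilities, used in Section~\ref{sec:easy}, is classical; see Valiant \cite{Val11}.

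Hu and Liu \cite{HL26} approximate the trace distance by signed combinations of entropies. This puts it in $\QSZK$ for inverse-logarithmic gaps. A recent preprint \cite{Pol26} treats the full natural regime. It also passes to entropy differences, and it works with vectorized matrices and conjugated circuits. We claim no novelty for those devices, and our containment result, Theorem~\ref{thm:upper}, is in the same spirit. Our main contribution is the opposite direction, in which an arbitrary functional takes the place of the entropy.

Lemma~\ref{lem:approx} is a quantitative form of universal approximation with a nonpolynomial activation \cite{LLPS93}, proved through the standard Fourier identity \cite{IM88}. The hashing is CountSketch \cite{CCF04}, and eigenvalue estimation from two-sided sketches appears in \cite{AN13}. Recovering a count from relative estimates of a squared difference follows \cite{AA13}. Rice-type theorems for counting properties of Boolean circuits appear in \cite{BS00}. For classical samplers, min-entropy estimation is $\mathsf{SBP}$-complete \cite{Wat16}.

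\subsection{Discussion}

We leave the following questions open.
\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold when the oracle has only constant accuracy, or only separates two fixed spectra?
\item Is there an analogue for jointly unitarily invariant functionals of several states?
\item Case 3 gives no upper bound. What is the exact complexity of R\'enyi entropies of non-integer order?
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

Throughout, $n\ge2$ and $\eps,\eta\in(0,1/2]$. Let $\Delta_n$ be the set of sorted probability vectors with at most $2^n$ nonzero entries. We evaluate $F$ on unsorted vectors by sorting them. The Frobenius norm is $\|\cdot\|_2$, and $S(\rho)=-\tr\rho\ln\rho$.

A \emph{histogram} is a nonnegative vector given by its distinct values and their multiplicities in binary. The \emph{profile} of a nonnegative vector $x$ is $N_x(\theta)=\#\{i:x_i>\theta\}$, for $\theta>0$. We have
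\[
N_{x\oplus y}=N_x+N_y,\qquad \|N_x-N_y\|_{L^1}=\|x^\downarrow-y^\downarrow\|_1\le\|x-y\|_1 .
\]

\begin{definition}\label{def:tame}
$F$ is \emph{tame} if there is a polynomial $p=p(n/\eps)$ such that $|F(\lambda)-F(\mu)|\le\eps$ for all probability vectors of length $2^n$ with
\[
|\lambda_i-\mu_i|\le\lambda_i/p+2^{-p}\quad\text{for all } i .
\]
$F$ is \emph{explicit} if it can be computed to within $\eps$ on a histogram, in time polynomial in $1/\eps$ and the length of the description.
\end{definition}

A functional with polynomial $R_1$ is tame, because the condition gives $\|\lambda-\mu\|_1\le1/p+2^{n-p}$. A R\'enyi entropy of fixed positive order $q\neq1$ is also tame. Indeed, entries above $p2^{-p}$ change by a factor $1\pm2/p$. The remaining entries contribute negligibly to $\sum_i\lambda_i^q\ge2^{-qn}$ and do not affect the maximum.

\subsection{Prepared matrices}

A matrix $X$ is \emph{prepared} if we know $\|X\|_2$ and have a circuit for
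\[
\|X\|_2^{-1}\sum_{i,j}X_{ij}|i\rangle|j\rangle .
\]
The first register is then in the state $XX^\dagger/\|X\|_2^2$. Conjugating all gates and exchanging the registers prepares $X^\dagger$. A block matrix with prepared or zero blocks is prepared by first creating a superposition of block labels with the known weights. Scalar multiples, tensor products, identity matrices, and diagonal matrices given by histograms can be prepared as well.

We allow arbitrary one-qubit gates and keep real parameters to polynomially many bits. Compiling to a fixed gate set causes exponentially small errors, which are harmless for tame functionals.

\subsection{Known results}

\begin{fact}[{\cite{CHW07}, \cite[Theorem 1.5]{OW17}}]\label{fact:schur}
Weak Schur sampling on $k$ copies of an $n$-qubit state with spectrum $\lambda$ runs in time $\poly(k,n)$. The normalized outcome $\hat\lambda\in\Delta_n$ has at most $k$ nonzero entries and satisfies $\E(\hat\lambda_j-\lambda_j)^2=O(1/k)$ for every $j$.
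\end{fact}

\begin{fact}[\cite{BST10}]\label{fact:qed}
Deciding which of two circuit-prepared states has the larger entropy, given a constant gap, is $\QSZK$-complete.
\end{fact}

By comparing tensor powers with maximally mixed states, estimating $S$ is therefore polynomial-time Turing equivalent to $\QSZK$. By Fannes' inequality, $S$ has polynomial $R_1$.

\begin{fact}[\cite{McS34}]\label{fact:ext}
Let $0<\kappa\le1$. A real $\kappa$-H\"older function on a subset of a metric space extends to the whole space with the same H\"older constant and the same bound on its absolute value.
\end{fact}

\section{The Case of Polynomial \texorpdfstring{$R_\infty$}{R-infinity}}\label{sec:easy}

\begin{theorem}\label{thm:samples}
For every spectral functional,
\[
\tfrac13\bigl(R_\infty(n,2\eps)-1\bigr)^{1/4}\le s(n,\eps)\le O\bigl(R_\infty(n,\eps)^3\bigr).
\]
If $F$ is explicit and nonconstant and $R_\infty$ is polynomial, then estimating $F$ is $\BQP$-complete.
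\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $R=R_\infty(n,\eps)$ and apply Fact~\ref{fact:schur} to $O(R^3)$ copies. By Chebyshev's inequality and a union bound, with probability $2/3$ the first $R$ entries are all accurate to $1/R$. Every later entry of $\lambda$ and of $\hat\lambda$ lies in $[0,1/R]$. So $F(\hat\lambda)$ is accurate to $\eps$. This estimator is efficient when $F$ is explicit and $R$ is polynomial.

\emph{Lower bound.} Suppose that $\|\lambda-\mu\|_\infty\le\delta\le1$ and $|F(\lambda)-F(\mu)|>2\eps$. Choose the eigenbasis Haar-randomly. The averaged state of $k$ copies is a mixture, indexed by $k$ independent draws from the spectrum, of states that depend only on which draws coincide.

Call $i$ heavy if $\lambda_i>\sqrt\delta$, and merge all other indices into one symbol. There are at most $\delta^{-1/2}$ heavy indices, so the merged distributions are within total variation distance $\sqrt\delta$. The other entries are at most $2\sqrt\delta$. Under either spectrum, one of them is drawn twice with probability at most $k^2\sqrt\delta$. The two averaged states are therefore within trace distance $3k^2\sqrt\delta$. Distinguishing them requires $k\ge\delta^{-1/4}/3$.

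\emph{Hardness.} Fix two spectra with different values of $F$. Run a $\BQP$ computation with exponentially small error, and prepare one spectrum or the other according to its output. By continuity, an estimate of $F$ reveals the answer.
\end{proof}

\section{The Case of Polynomial \texorpdfstring{$R_1$}{R-1}}

\subsection{Recovering the spectrum from one trace function}

For $P\ge2$, call a real function $g\in C^5(\R)$ \emph{$P$-admissible} if
\[
|g'(0)|\ge1/P\qquad\text{and}\qquad \sup|g^{(k)}|\le P\quad(1\le k\le5).
\]
Put $\psi(t)=t^2g(-\ln t^2)$ and $\psi(0)=0$.

\begin{proposition}\label{prop:spec}
Let $g$ be $P$-admissible, and let the numbers $h,\omega,\Lambda$ of Lemma~\ref{lem:approx} be given. There is a deterministic algorithm that takes $\eta$ and a circuit $Q$ on $w$ qubits, runs in time $\poly(|Q|,P/\eta)$, and works as follows.

It lists prepared Hermitian matrices $X$, each of dimension $D\le(2^w/\eta)^{O(1)}$ and with $\|X\|_2^2/D\le\poly(wP/\eta)$. From the values $D^{-1}\tr\psi(X)$, given to accuracy $1/\poly(wP/\eta)$, it computes a histogram in $\Delta_w$ within $\ell_1$-distance $\eta$ of the spectrum of $\rho_Q$.
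\end{proposition}

The proof uses the following lemma.

\begin{lemma}\label{lem:approx}
There is an absolute constant $C$ with the following property. For every $P$-admissible $g$ there are $h,\omega\in[P^{-C},P^C]$ and $\Lambda\in\mathbb C$ with $|\Lambda|\ge P^{-C}$ such that the function
\[
\chi(t)=\sum_{k=0}^4(-1)^k\binom4k\psi(t+kh)
\]
satisfies, for all $t\in\R$ and all integers $Z\ge1$,
\[
\Bigl|e^{i\omega t}-\frac1{\Lambda Z}\sum_{|j|\le Z^2}e^{i\omega j/Z}\chi(t-j/Z)\Bigr|\le\frac{P^C(1+t^2)}{Z}.
\]
\end{lemma}

\begin{proof}
Fourth differences annihilate $t^2$, so we may assume $g(0)=0$. Write $u=-\ln t^2$ and $\partial=d/du$. The identity $\frac{d}{dt}[t^kf(u)]=t^{k-1}(k-2\partial)f(u)$ gives, for $t\neq 0$,
\[
\psi^{(4)}(t)=4t^{-2}r(u),\qquad r=(1-\partial)(1-4\partial^2)g' .
\]
We have $|r|,|r'|\le10P$. Hence $|\psi^{(4)}|=O(P/t^2)$ and $|\psi^{(5)}|=O(P/|t|^3)$. Also $\psi\in C^1(\R)$, with $|\psi|+|\psi'|=O(P)$ on $[-20,20]$. For every $h\in(0,1]$ it follows that
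\begin{equation}\label{eq:decay}
|\chi(t)|+|\chi'(t)|=O\bigl(P/(1+t^2)\bigr).
\end{equation}

Next we bound $\chi$ from below. The bounded solution of $(1-\partial)f=f_0$ is $f(u)=\int_0^\infty e^{-v}f_0(u+v)\,dv$. The bounded solution of $(1-4\partial^2)f=f_0$ is $f(u)=\frac14\int_\R e^{-|v|/2}f_0(u+v)\,dv$. Thus $g'(0)=\E\,r(Y)$ for a fixed random variable $Y$ with exponential tails.

Since $|g'(0)|\ge1/P$ and $|r|\le10P$, some $u_1$ with $|u_1|=O(\log P)$ has $|r(u_1)|\ge1/(2P)$. Put $t_1=e^{-u_1/2}$. By the bound on $\psi^{(5)}$, we can choose $h=P^{-O(1)}$ so that $\psi^{(4)}$ has constant sign and magnitude at least $P^{-O(1)}$ on $[t_1,t_1+4h]$. Then $|\chi(t_1)|\ge P^{-O(1)}$. The derivative bound in \eqref{eq:decay} now gives $\|\chi\|_{L^2}\ge P^{-O(1)}$.

Let $\hat\chi(\omega)=\int\chi(t)e^{-i\omega t}dt$. By \eqref{eq:decay}, $|\hat\chi|=O(P)$ and $\int\omega^2|\hat\chi|^2d\omega=O(P^2)$. So for a large constant $C'$, at least half of $\int|\hat\chi|^2$ comes from $P^{-C'}\le|\omega|\le P^{C'}$. By Plancherel's theorem, some $\omega$ in this range has $|\hat\chi(\omega)|\ge P^{-O(1)}$. Since $\chi$ is real, we may take $\omega>0$. With $\Lambda=\hat\chi(\omega)$,
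\[
\Lambda e^{i\omega t}=\int_\R e^{i\omega z}\chi(t-z)\,dz .
\]

The derivative of the integrand has $L^1$-norm $P^{O(1)}$. The Riemann sum with step $1/Z$ therefore has error $P^{O(1)}/Z$. By \eqref{eq:decay}, its terms with $|z|>Z$ contribute $O(P/Z)$ if $|t|\le Z/2$. For larger $|t|$ they contribute $O(P)\le O(Pt^2/Z^2)$. Dividing by $\Lambda$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
Let $\zeta$ be a small constant times $(\eta/w)^2$. Let $A$ be the matrix prepared by $Q$, so that $\rho_Q=AA^\dagger$. Pad it with zeros to size $2^W\times2^W$, where $W=w+O(\log(1/\zeta))$. Let $N$ be the profile of the spectrum of $\rho_Q$.

Fix $\theta\in[\zeta2^{-w},1]$. Let $K$ be the power of two with $1\le K\zeta^3\theta<2$; the padding is chosen so that $K<2^W$. We first estimate $N$ near $\theta$.

\emph{Hashing.} Split an index as $x=(x',x'')$, where $x''$ has $\log_2K$ bits. A seed of $O(W)$ bits specifies a uniformly random Toeplitz matrix $T$ over $\mathbb F_2$ and, independently, four-wise independent signs $\mathrm{sg}(x)$. Consider the unitary
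\[
|x\rangle\mapsto\mathrm{sg}(x)\,\bigl(\mathrm{Had}\,|x'\rangle\bigr)\,|x''+Tx'\rangle ,
\]
where $\mathrm{Had}$ is the Hadamard transform. Its rows with first part $i$ form a fixed multiple of the $K\times2^W$ matrix
\[
U|x\rangle=\mathrm{sg}(x)(-1)^{i\cdot x'}|x''+Tx'\rangle .
\]
Distinct indices collide with probability at most $1/K$. Expanding over colliding pairs, whose sign products are orthogonal, gives for every matrix $Y$ with $2^W$ rows
\begin{equation}\label{eq:sketch}
\E\|Y^\dagger U^\dagger UY-Y^\dagger Y\|_2^2\le\frac{2\|Y\|_2^4}{K},\qquad
\E\|UY\|_2^2=\|Y\|_2^2,\qquad \E\|UY\|_2^4\le3\|Y\|_2^4 .
\end{equation}

Let $B=UAU'^{\mathsf T}$, with independent uniform seeds and indices $i,i'$. Apply \eqref{eq:sketch} and the Hoffman--Wielandt inequality once on each side. The sorted singular values then satisfy
\begin{equation}\label{eq:hw}
\E\sum_k\bigl(s_k(B)^2-s_k(A)^2\bigr)^2\le16/K .
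\end{equation}

Let $\mathbf B$ be the direct sum of the matrices $B$ over all $M=2^{O(W)}$ choices. It has $\|\mathbf B\|_2^2=M$. To prepare it, apply the two unitaries controlled on a uniform superposition of seeds, and copy the seeds and $i,i'$ into both registers. No postselection is needed. Put
\[
H=\frac1{\sqrt\theta}\begin{pmatrix}0&\mathbf B\\ \mathbf B^\dagger&0\end{pmatrix},\qquad D=2KM .
\]
Then $D^{-1}\tr H^2=1/(K\theta)\le1$, and every nonzero matrix $\xi H-zI$ with $\xi,z$ real is prepared.

\emph{Counting eigenvalues.} Let $f(t)$ be $0$ for $t^2\le1$, be $1$ for $t^2\ge1+\zeta$, and be linear in $t^2$ in between. By \eqref{eq:hw}, the expected number of $k$ with $|s_k(B)^2-s_k(A)^2|>\zeta\theta$ is at most $16\zeta/\theta$. Since $\frac KD\tr f(H)=\E\sum_kf(s_k(B)/\sqrt\theta)$, we get
\begin{equation}\label{eq:count}
N((1+2\zeta)\theta)-\frac{16\zeta}\theta\le\frac KD\tr f(H)\le N((1-\zeta)\theta)+\frac{16\zeta}\theta .
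\end{equation}

Extend $f$ periodically from $[-\zeta^{-2},\zeta^{-2}]$. A Fej\'er mean of degree $\poly(1/\zeta)$ takes values in $[0,1]$ and is within $\zeta^4$ of $f$ on that interval. It is therefore within $\zeta^4(1+t^2)$ of the original $f$ on all of $\R$.

Apply Lemma~\ref{lem:approx} to each of its exponentials, rescaling $t$ and taking $Z=\poly(P/\zeta)$. We obtain
\[
\Bigl|f(t)-\sum_jc_j\psi(\xi_jt-z_j)\Bigr|\le2\zeta^4(1+t^2)\qquad(t\in\R).
\]
The number of terms and all $|c_j|,|\xi_j|,|z_j|$ are $\poly(P/\zeta)$. Hence the values $D^{-1}\tr\psi(\xi_jH-z_jI)$ determine the middle of \eqref{eq:count} to within $O(K\zeta^4)=O(\zeta/\theta)$.

\emph{Assembling the histogram.} Do this at each $\theta_k=(1+\zeta)^{-k}\ge\zeta2^{-w}$, $k\ge0$. Let $\hat N$ equal the resulting estimate on $(\theta_{k+1},\theta_k]$, and zero elsewhere. On these intervals,
\[
N((1+4\zeta)\theta)-O(\zeta/\theta)\le\hat N(\theta)\le N((1-\zeta)\theta)+O(\zeta/\theta).
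\]
We have $\int N(b\theta)\,d\theta=1/b$ for $b>0$, and $N\le2^w$. So $\|\hat N-N\|_{L^1}=O(\zeta\ln(2^w/\zeta))\le\eta/4$.

Round $\hat N$ to the nearest integer in $[0,2^w]$, which at most doubles the error. Take the decreasing rearrangement, which does not increase the error because $N$ is nonincreasing. The result is the profile of a histogram. Normalizing that histogram at most doubles the error again.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
An explicit functional with polynomial $R_1$ can be estimated in deterministic polynomial time with a $\QSZK$ oracle.
\end{theorem}

\begin{proof}
Take $g(u)=u$. Then $h$ and $\omega$ can be fixed rational numbers, and $\Lambda$ is a fixed integral that can be computed to inverse-polynomial accuracy. Moreover,
\[
\tr\psi(X)=\|X\|_2^2\,\Bigl(S\bigl(XX^\dagger/\|X\|_2^2\bigr)-\ln\|X\|_2^2\Bigr).
\]
Fact~\ref{fact:qed} supplies these values. Apply Proposition~\ref{prop:spec} and evaluate $F$ on the histogram.
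\end{proof}

\subsection{Computational hardness}

\begin{theorem}\label{thm:lift}
For every $\kappa\in(0,1]$ there is $c>0$ such that the following holds. Let $L\ge1$, and suppose that $|F(\lambda)-F(\mu)|\le L\|\lambda-\mu\|_1^\kappa$ on $\Delta_{4n}$. Suppose that $\lambda^0,\lambda^1\in\Delta_n$ satisfy
\[
\|\lambda^0-\lambda^1\|_\infty\le e^{-a},\qquad F(\lambda^1)-F(\lambda^0)\ge\eps .
\]
Put $V=nL/\eps$. There is a randomized algorithm, with $\poly(V)$ bits of advice and nonadaptive queries for estimating $F$, that takes $\eta$ and a circuit $Q$ on $w$ qubits with
\[
w+\ln(V/\eta)\le ca .
\]
It runs in time $\poly(|Q|,V/\eta)$. With probability at least $2/3$, it outputs a histogram in $\Delta_w$ within $\ell_1$-distance $\eta$ of the spectrum of $\rho_Q$. The polynomials depend only on $\kappa$.
\end{theorem}

\begin{proof}
We construct a $\poly(V)$-admissible function $g$ whose traces can be estimated with the oracle. The theorem then follows from Proposition~\ref{prop:spec}.

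Divide $F$ and $\eps$ by $L$ and subtract a constant from $F$. Then $L=1$ and $|F|\le2$ on $\Delta_{4n}$. We choose $c$ last. Every quantity of size $2^{O(w)}\poly(V/\eta)$ below is $e^{O(ca)}$, so we may assume that it is at most $e^{a/30}$. We may also assume that $a$ exceeds any given constant. Finally, $\eps^{1/\kappa}\le\|\lambda^0-\lambda^1\|_1\le2^ne^{-a}$ gives $a\le n$.

\paragraph{Step 1: passing to profiles.}
For a nonnegative vector $x$ with at most $2^{4n}$ nonzero entries and $\|x\|_1\ge1/2$, define $\Phi(N_x)=F(x/\|x\|_1)$. Normalization is $4$-Lipschitz on these vectors. By Fact~\ref{fact:ext}, $\Phi$ extends to $L^1(0,\infty)$ with
\begin{equation}\label{eq:holder}
|\Phi|\le2,\qquad|\Phi(N)-\Phi(N')|\le4\|N-N'\|^\kappa .
\end{equation}
Unmarked norms in this proof are $L^1$-norms. The extension is used only in the analysis.

Let $E_u=e^u\mathbf 1_{(0,e^{-u})}$. This represents one unit of mass divided into eigenvalues of size $e^{-u}$. We have $\|E_u\|=1$ and $\|E_u-E_v\|\le2|u-v|$. For a measure $\nu$, write $E[\nu]=\int E_u\,d\nu(u)$. Small eigenvalues are divisible in the following sense.

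\begin{quote}
$(*)$ Let $\nu\ge0$ have mass at most $2$ and support in $[a/10,\,2.1n]$, and let $e^{-a/30}\le\eta'\le1$. Then $E[\nu]$ is within $O(\eta')$ of the profile of a histogram with $O(n/\eta')$ distinct values and $O(e^{2.1n})$ entries.
\end{quote}

To see this, move the mass to the grid $\eta'\mathbb Z$, at cost $O(\eta')$. Then round each multiplicity down, at total cost $O(ne^{-a/10}/\eta')=O(\eta')$.

Let $\gamma$ be a sufficiently small constant, depending on $\kappa$, times $\eps^{1/\kappa}$. At most $e^{a/2}$ indices have $\lambda^0_i>e^{-a/2}$. On those indices, $\lambda^0$ and $\lambda^1$ differ by at most $e^{-a/2}$ in total. All their other entries are at most $2e^{-a/2}$.

Discard the entries below $\gamma2^{-n}$, noting that $\gamma2^{-n}\ge e^{-n}$. Round the logarithms of the remaining entries to multiples of $\gamma$. The large entries of $\lambda^0$ give a histogram $x$. The small entries of $\lambda^b$ give a measure $\nu^b$ on $[a/3,n]$, with mass $\lambda_i^b$ at the rounded value of $-\ln\lambda_i^b$. The two masses differ by $O(\gamma)$. Scale down the larger measure so that they are equal. Then
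\begin{equation}\label{eq:witness}
\|N_{\lambda^b}-N_x-E[\nu^b]\|=O(\gamma)\qquad(b=0,1).
\end{equation}
The objects $x,\nu^0,\nu^1$ have descriptions of size $\poly(V)$.

\paragraph{Step 2: a space of polynomial dimension.}
Let $\varphi_\gamma$ be the centered Gaussian density with variance $\gamma^2$. Let $\Gamma=(\gamma/n)\mathbb Z\cap[a/5,2n]$, and define
\[
G_v=\int\varphi_\gamma(u'-v)E_{u'}\,du',\qquad
\tilde G_u=\int\varphi_{\sqrt2\gamma}(u'-u)E_{u'}\,du',\qquad
\alpha_v(u)=\frac\gamma n\,\varphi_\gamma(v-u).
\]
For every real $u$ and $0\le k\le5$, we have $\sum_{v\in\Gamma}|\alpha_v^{(k)}(u)|=O(\gamma^{-k})$. Also $\|\tilde G_u-E_u\|=O(\gamma)$. We claim that
\begin{equation}\label{eq:poisson}
\Bigl\|\sum_{v\in\Gamma}\alpha_v(u)G_v-\tilde G_u\Bigr\|\le e^{-a}\qquad\text{for }u\in[a/4,3n/2].
\end{equation}
Indeed,
\[
\varphi_\gamma(v-u)\varphi_\gamma(u'-v)=\varphi_{\sqrt2\gamma}(u'-u)\,\varphi_{\gamma/\sqrt2}\Bigl(v-\frac{u+u'}2\Bigr).
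\]
By Poisson summation, $\gamma/n$ times the sum of the last factor over $v\in(\gamma/n)\mathbb Z$ is $1+O(e^{-\pi^2n^2})$, uniformly in $u,u'$. The lattice points outside $\Gamma$ are at distance at least $a/20$ from $u$, so they contribute $e^{-\Omega(a^2)}$. This proves \eqref{eq:poisson}.

\paragraph{Step 3: the response function.}
For $y\in\R^\Gamma$, put $N(y)=N_x+\sum_vy_vG_v$. Let $\tau=\gamma/|\Gamma|$. Let $\xi\in\R^\Gamma$ have independent coordinates, each a sum of two independent uniform variables on $[0,\tau]$. Thus $\xi\ge0$ and $\|\xi\|_1\le2\gamma$. Define
\[
\Psi(y)=\E\,\Phi(N(y+\xi)).
\]
Differentiating an average over an interval gives a difference quotient. Hence $\Psi$ is twice continuously differentiable, and
\begin{equation}\label{eq:smooth}
|\partial_v\Psi|\le4/\tau,\qquad|\partial_v\partial_{v'}\Psi|\le16/\tau^2 .
\end{equation}

For $t\in[0,1]$, let $y^t=\int\alpha\,d\bigl((1-t)\nu^0+t\nu^1\bigr)$, a nonnegative vector. By \eqref{eq:witness} and \eqref{eq:poisson}, $N(y^t+\xi)$ is within $O(\gamma)$ of $(1-t)N_{\lambda^0}+tN_{\lambda^1}$. By \eqref{eq:holder} and the choice of $\gamma$, it follows that $\Psi(y^1)-\Psi(y^0)\ge\eps/2$. Set
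\[
g_0(u)=\sum_{v\in\Gamma}\alpha_v(u)\int_0^1\partial_v\Psi(y^t)\,dt .
\]
Then $|g_0^{(k)}|=O(\tau^{-1}\gamma^{-k})$ on $\R$ for $0\le k\le5$. Moreover,
\[
\int g_0\,d(\nu^1-\nu^0)=\int_0^1\nabla\Psi(y^t)\cdot(y^1-y^0)\,dt\ge\eps/2 .
\]
The two measures have the same mass, which is at most $1$. So $g_0$ varies by at least $\eps/2$ on $[a/3,n]$, and some $u_0$ in that interval has $|g_0'(u_0)|\ge\eps/(2n)$. Therefore
\[
g(u)=g_0(u_0+u)
\]
is $P$-admissible, with $|g|\le P$, for some $P=\poly(V)$. The advice consists of $x,\nu^0,\nu^1,a,u_0$ and the numbers $h,\omega,\Lambda$ for this $g$.

\paragraph{Step 4: traces are directional derivatives.}
Let $X$ be one of the $D\times D$ matrices listed by Proposition~\ref{prop:spec}. Let $s_i$ be its nonzero singular values, let $m=\|X\|_2^2/D$, and let $\eta_1=1/\poly(V/\eta)$ be the required accuracy. Both $D$ and $\|X\|_2^2$ are at most $e^{a/30}$. If $\|X\|_2^2<e^{-a/30}$, then $|\tr\psi(X)|\le Pe^{-a/30}\le\eta_1$, and we return $0$. Otherwise define
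\[
\pi=\frac1D\sum_is_i^2\,\delta_{u_0-\ln s_i^2},\qquad y^X=\int\alpha\,d\pi .
\]
The measure $\pi$ has mass $m$, so $\|y^X\|_1=O(m)$. By definition, $\int g_0\,d\pi=D^{-1}\tr\psi(X)$. Taylor's theorem and \eqref{eq:smooth} give
\begin{equation}\label{eq:taylor}
\frac1\beta\int_0^1\bigl(\Psi(y^t+\beta y^X)-\Psi(y^t)\bigr)\,dt=\frac1D\tr\psi(X)+O\Bigl(\frac{\beta m^2}{\tau^2}\Bigr).
\end{equation}
Take $\beta$ to be a small constant times $\eta_1\tau^2/(1+m)^2$. Then the error term is at most $\eta_1/2$, and $\beta m\le1$.

\paragraph{Step 5: realizing the queries.}
The vector $y^X$ is unknown. We now show that the corresponding state can nevertheless be prepared.

The measure $\pi$ is supported above $a/3-a/30>a/4$. Its atoms above $3n/2$ have $s_i^2\le e^{-n/2}$, so their total mass is at most $e^{-n/2}$. By \eqref{eq:poisson},
\begin{equation}\label{eq:insert}
\Bigl\|\beta\sum_vy^X_vG_v-\beta\int\tilde G_u\,d\pi(u)\Bigr\|=O(e^{-a/2}).
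\end{equation}

Let $\sigma_i=s_i^2/\|X\|_2^2$ be the spectrum of the state that $X$ prepares. Tensoring with $\sigma$ acts on profiles by the linear map $(\mathcal TN)(\theta)=\sum_iN(\theta/\sigma_i)$. This is a contraction of $L^1$, and $\mathcal TE_u=\sum_i\sigma_iE_{u-\ln\sigma_i}$.

Let $\nu''$ be the Gaussian measure of mass $\beta m$, mean $u_0-\ln\|X\|_2^2$, and variance $2\gamma^2$. This measure is known. Since $\beta m\sigma_i=\beta s_i^2/D$, we have exactly
\begin{equation}\label{eq:tensor}
\mathcal TE[\nu'']=\beta\int\tilde G_u\,d\pi(u).
\end{equation}

Given $t$ and $\xi$, we also have $N(y^t+\xi)=N_x+E[\nu']$. Here $\nu'$ is a known mixture of Gaussians, of mass at most $2$, with centers in $\Gamma$. Cut each Gaussian in $\nu'$ and $\nu''$ at distance $a/10$ from its center. This costs $e^{-\Omega(a^2)}$ and leaves both supports in $[a/10,2.1n]$. Apply $(*)$ to obtain histograms $x'$ and $x''$.

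By \eqref{eq:insert} and \eqref{eq:tensor}, the functions $N(y^t+\xi)$ and $N(y^t+\xi+\beta y^X)$ are within $O(\eta')$ of the profiles of
\[
x\oplus x'\qquad\text{and}\qquad x\oplus x'\oplus(\sigma\otimes x''),
\]
respectively. Both vectors have known mass, at least $1/2$, and both fit on $4n$ qubits. We can write down circuits for their normalizations, using the circuit for $X$ for the factor $\sigma$.

Take $\eta'$ to be a small constant times $(\beta\eta_1)^{1/\kappa}$. By \eqref{eq:holder}, two oracle queries give $\Phi(N(y^t+\xi))$ and $\Phi(N(y^t+\xi+\beta y^X))$, each to within $\beta\eta_1/10$. Average their difference over $\poly(V/\eta)$ independent choices of $(t,\xi)$, with $t$ uniform. By Hoeffding's inequality, with probability at least $2/3$ this estimates the left side of \eqref{eq:taylor} to within $\eta_1/2$ for all listed $X$ at once. These are the values that Proposition~\ref{prop:spec} needs. No query depends on an earlier answer.
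\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $R_1(n,\eps)\le(n/\eps)^{C}$, then $F$ is H\"older with exponent $1/C$ and constant $\poly(n)$ for pairs in $\Delta_{4n}$ at distance at most $(8n)^{-C}$. Subdividing line segments extends this to all of $\Delta_{4n}$, with a larger polynomial constant.

By Theorem~\ref{thm:samples}, $R_\infty(n,\eps)=\Omega(s(n,\eps)^{1/3})$. By the minimality of $R_\infty$, there are $\lambda^0,\lambda^1$ as in Theorem~\ref{thm:lift} with $a=\ln(R_\infty(n,\eps)-1)=\Omega(\log s)$. That theorem now applies.
\end{proof}

As examples, take the variance $\tr(\rho\ln^2\rho)-S(\rho)^2$, or $|\tr\rho^{1+it}|^2$ for a fixed real $t\ne0$. Neither is monotone under majorization. Both have polynomial $R_1$, because the scalar functions involved have derivative $O(\ln^2(e/x))$ on $(0,1]$.

Fix $r>1$ with $r^{it}\ne1$. Compare a flat spectrum of rank $2^n$ with two flat blocks of mass $1/2$ and ranks $2^{n-1}$ and $\lfloor2^{n-1}/r\rfloor$. All entries are exponentially small, and each functional changes by a constant. So $R_\infty$ is exponential, and both estimation problems are equivalent to $\QSZK$ under our reductions.

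\section{The Case of Superpolynomial \texorpdfstring{$R_1$}{R-1}}

\subsection{Computational hardness}

\begin{theorem}\label{thm:count}
For every tame $F$ there is a constant $C$ such that the following holds. Suppose that $\lambda,\mu\in\Delta_n$ satisfy $\|\lambda-\mu\|_1\le2^{-b}$ and $|F(\lambda)-F(\mu)|\ge\eps$, where $b\ge C\log(n/\eps)$. Then \#SAT for Boolean circuits with $m\le b/5$ inputs reduces to estimating $F$. The reduction is deterministic, with time and advice polynomial in $n/\eps$ and the circuit size.
\end{theorem}

\begin{proof}
Let $p\ge2n+20$ be a tameness parameter for $n+1$ qubits and error $\eps/20$. Take $C$ large enough that $2^{-b/2}\le1/(8p)$ and $b\ge50$.

\emph{Isolating a small component.} Let $I=\{i:|\lambda_i-\mu_i|\le\lambda_i/(4p)\}$. Outside $I$, each spectrum has mass at most $(4p+1)2^{-b}\le2^{-b/2}$. Let $\nu$ be the normalized restriction of $\lambda$ to $I$.

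Then $\lambda$ has the form $(1-y)\nu\oplus y\sigma$, where $\sigma$ is a probability vector and $y\le2^{-b/2}$. The vector $\mu$ has the same form, with another $y$ and $\sigma$, up to relative errors of $1/p$. So one of these two mixtures has a value differing from $F(\nu)$ by at least $19\eps/40$.

Replace $\nu$ and this $\sigma$ by histograms. To do so, delete the entries below $2^{-p}$, round the others to powers of $1+1/(8p)$, and normalize. Each of the two values of $F$ changes by at most $\eps/20$. Thus
\[
\phi(y)=F\bigl((1-y)\nu\oplus y\sigma\bigr)
\]
satisfies $|\phi(y_0)-\phi(0)|\ge\eps/3$ for some $y_0\le2^{-b/2}$.

Define the nondecreasing function $M(y)=\max_{0\le y'\le y}|\phi(y')-\phi(0)|$. Tameness gives $M(2^{-p})\le\eps/20$. So one of $y_0,y_0/4,\dots,y_0/4^{p-1}$, which we call $y_1$, satisfies
\begin{equation}\label{eq:jump}
M(y_1)-M(y_1/4)\ge\eps/(4p).
\end{equation}
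The advice consists of $\nu,\sigma,y_1$ and a threshold midway between these two values.

\emph{A threshold test.} Suppose that a circuit accepts with an unknown probability $Y\le1/2$. For any known $r\in[0,1]$, we can use it to prepare a state with spectrum $(1-rY)\nu\oplus rY\sigma$. So the oracle estimates $\phi(rY)$.

Let $p'$ be a tameness parameter for error $\eps/(40p)$. Let $r$ range over $0$ and the powers of $(1+1/(4p'))^{-1}$ between $2^{-p'-1}$ and $1$. These polynomially many values determine $M(Y)$ to within $\eps/(10p)$. By \eqref{eq:jump}, we can distinguish $Y\ge y_1$ from $Y\le y_1/4$.

\emph{Counting.} Let the Boolean circuit have $k$ satisfying assignments, and let $\ell\in[0,2^m]$ be an integer. Prepare the uniform superposition of $(j,z)\in\{0,1\}\times\{0,1\}^m$. Set a flag if $j=0$ and $z$ is satisfying, or if $j=1$ and $z<\ell$. Apply the phase $(-1)^j$, and then Hadamard gates to $(j,z)$. The amplitude of $(j,z)=0$ with the flag set is $(k-\ell)/2^{m+1}$.

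For $T\ge1/2$, combine this event with an independent coin of bias $y_14^{m+1}/T^2\le1$. The resulting acceptance probability is
\[
Y=y_1(k-\ell)^2/T^2\le1/2 .
\]
The threshold test therefore distinguishes $|k-\ell|\ge T$ from $|k-\ell|\le T/2$.

If we know that $k\in[\ell,\ell']$ for integers $\ell<\ell'$, take $T=2(\ell'-\ell)/3$. Either answer excludes a third of the interval, even when neither alternative holds. After $O(m)$ tests we know $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
For $q>1$, let $\nu$ be flat of rank $2^n$ and let $\sigma$ be pure. For $q<1$, exchange the two. Put $y_0=2^{-n|1-1/q|/2}$.

In the first case, the R\'enyi entropy $\phi$ has $\phi(0)=n\ln2$ and $\phi(y_0)\le\frac n2\ln2$. In the second, $\phi(0)=0$ and $\phi(y_0)\ge\frac n2\ln2$. So the proof of Theorem~\ref{thm:count} applies with $b=\Omega(n)$. The value $y_1$ and the threshold can be found by estimating $M$ at known arguments, so no advice is needed.

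R\'enyi entropies are additive, so tensor powers reduce inverse-polynomial error to constant error. For $q<1$ we have $\tr(\rho^q)\ge1$. A constant-error estimate of the Tsallis entropy therefore gives one of the R\'enyi entropy, as noted in \cite{CLW26}.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
The cases are exclusive and exhaustive because $R_1\le R_\infty$. Theorem~\ref{thm:samples} gives case 1 and the statements about $s$. Case 2 follows from Theorems~\ref{thm:upper} and~\ref{thm:lift}, since a spectrum accurate to inverse-polynomial $\ell_1$-error determines the entropy by Fannes' inequality. Case 3 is Theorem~\ref{thm:count} with $b=\log_2(R_1(n,\eps)-1)$.

When the relevant resolution is exponential, an instance of size $w$ is handled with $n=\poly(w)$. With Fact~\ref{fact:qed}, this gives the hardness entries of the table.
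\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $s$ is polynomial, we are in case 1 and there is an efficient estimator. Suppose instead that $s$ is not polynomial and that $F$ has a polynomial-time estimator.

We are then in case 2 or 3. The relevant resolution is finite at each $(n,\eps)$, by tameness. It therefore exceeds every fixed power of $n/\eps$ along a sequence with $n/\eps\to\infty$. For any constant $B$, the reduction along this sequence eventually handles $w=\lceil B\log_2(n/\eps)\rceil$ qubits or variables.

Amplify the estimator and hard-wire the advice. This gives quantum circuits of size $(n/\eps)^{O(1)}\poly(w)=2^{O(w/B)}\poly(w)$, where the constants do not depend on $B$. For large $B$, this contradicts the hypothesis.
\end{proof}

\end{document}
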